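\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{flushleft}
\textbf{\Large Weak Autapses Guarantee a Stationary State for Every Stimulus in Large Dense Binary Neural Networks with Independent Quenched Disorder}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

The multistability diagram of an asymmetric binary network has regions with no stationary state. We prove that vanishingly weak self-connections (autapses) remove all of them. Suppose that the $N$ neurons are densely connected by independent weights with exponential tails, and with mean and variance $O(1/N)$. With probability tending to one, autapses of strength $N^{-c}$, for some $c>0$, then give a stationary state for every stimulus. Each neuron may receive its own stimulus, chosen with knowledge of the weights. This follows from a fixed-point theorem that needs no continuity: with high probability the connectivity matrix $J$ is such that, for all functions $\phi_i:\R\to[0,1]$, the equation $y=J\phi(y)$ can be solved with error at most $N^{-c}$ in every coordinate. A version with small average error holds for any size and topology, provided that single synapses are weak. We also determine how much independence is needed. For Gaussian weights whose reciprocal pairs have a fixed correlation $\eta$, vanishing autapses suffice for every stimulus if and only if $\eta\ge0$.

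\medskip
\noindent\textbf{Keywords:} stationary states, multistability diagram, binary neural network, quenched disorder, autapses, correlated weights, fixed-point theorems

\section{Introduction}\label{sec:intro}

Stationary patterns of activity are the simplest model of how a recurrent circuit represents a stimulus or holds a memory. Whether such patterns exist depends on the synapses. Cortical connections are heterogeneous and asymmetric, with an excess of reciprocal pairs \cite{Song}, and some neurons also form synapses onto themselves, called autapses \cite{Loos}.

If the firing rates are bounded continuous functions of the input, Brouwer's theorem provides a stationary state for all weights and stimuli. For binary neurons this argument fails. Hopfield's energy function replaces it when the weights are symmetric \cite{Hopfield}, but no such function is available in general \cite{Review}. For random asymmetric weights, research has concentrated on the moments of the number of stationary states at one fixed stimulus \cite{GRY,Hwang,Marcus}.

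Fasoli and Panzeri \cite{FP} considered instead the whole \emph{multistability diagram}, which gives the number of stationary states as a function of the stimuli. They studied it for independent weights with arbitrary distributions and topology. Their diagrams contain white areas, in which no stationary state exists. Their large-network analysis leaves out the autapses, and they list correlated weights as an open problem. These three points suggest a question: how much self-excitation does a random network need for its diagram to have no white area at all?

A calculation at a fixed stimulus cannot answer this question. The stimulus space has up to $N$ dimensions, and its worst points depend on the weights. Bounds valid for all matrices cannot give a small answer either. In the usual scaling, the weights are of order $N^{-1/2}$ and the recurrent input is of order one. Some matrices with this scaling need autapses of order one, namely as strong as the combined input from the rest of the network.

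In this paper we prove that typical matrices need far less. For dense networks with independent weights having exponential tails, scaled as in \cite{FP}, autapses of strength $N^{-c}$ remove every white area with high probability. The reason is that such a matrix satisfies an approximate Brouwer theorem for all response functions with values in $[0,1]$, continuous or not (Theorem~\ref{thm:A}). For Gaussian weights with reciprocal correlation $\eta$, vanishing autapses suffice on the entire range from independence ($\eta=0$) to symmetry ($\eta=1$), and for no $\eta<0$ (Theorem~\ref{thm:B}). Thus, up to vanishing autapses, Hopfield's existence theorem survives exactly as far as the point where reciprocal weights become uncorrelated.

\medskip
\noindent\textbf{Paper Outline:} SubSec.~(\ref{sec:model}) defines the model. SubSec.~(\ref{sec:fixed}) develops the tools for finding approximate fixed points of discontinuous maps, and SubSec.~(\ref{sec:corr}) adds those needed for correlated weights. Sec.~(\ref{sec:results}) states and proves the two theorems. Sec.~(\ref{sec:disc}) discusses previous work, limitations and open problems.

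\section{Materials and Methods}

\subsection{The Network Model}\label{sec:model}

The firing rates $\nu\in\{0,1\}^N$, with $N\ge2$, evolve according to
\begin{equation}\label{eq:net}
\nu_i(t+1)=\mathscr H\Big(\sum_{j=1}^NJ_{ij}\nu_j(t)+\kappa\nu_i(t)+\mathfrak I_i\Big),\qquad \mathscr H(u)=\mathbf 1_{\{u\ge0\}}.
\end{equation}
Here $\kappa\ge0$ is the autaptic strength and $\mathfrak I\in\R^N$ is the stimulus, into which the firing thresholds are absorbed. Synchronous and asynchronous updates have the same stationary states. A stationary state remains stationary when $\kappa$ increases, so we define
\[
\kappa_c(J)=\inf\{\kappa\ge0:\ \text{Eq.~\eqref{eq:net} has a stationary state for every }\mathfrak I\in\R^N\}.
\]
For $\kappa>\kappa_c(J)$ the diagram has no white area, however the neurons share their stimuli.

A \emph{response family} $\phi$ consists of $N$ arbitrary functions $\phi_i:\R\to[0,1]$. We write $\phi(y)=(\phi_i(y_i))_i$ and call $y-J\phi(y)$ the \emph{residual} of $y\in\R^N$. A \emph{threshold family} has the form $\phi_i(u)=\mathscr H(u+\mathfrak I_i)$. The link with $\kappa_c$ is:
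\begin{equation}\label{eq:link}
\text{if every threshold family has a $y$ with }\|y-J\phi(y)\|_\infty\le r,\text{ then }\kappa_c(J)\le2r.
\end{equation}
Indeed, take $\phi_i(u)=\mathscr H(u+\mathfrak I_i+r)$ and $\nu=\phi(y)$. Then $(J\nu)_i+\mathfrak I_i$ is negative if $\nu_i=0$, and at least $-2r$ if $\nu_i=1$.

We write $J=M+X$ with $M=\E J$, and consider two ensembles.

\medskip
\noindent\textbf{Ensemble A (independent weights).} The $X_{ij}$ are independent, with variances $\sigma_{ij}^2$. All row and column sums of $(\sigma_{ij}^2)$ and of $(|M_{ij}|)$ are at most $1$. A parameter $b\in(0,1]$ bounds the size of a single synapse:
\begin{equation}\label{eq:moments}
\sigma_{ij}\le b,\qquad|M_{ij}|\le b,\qquad\E|X_{ij}|^p\le\tfrac12\,p!\,\sigma_{ij}^2b^{p-2}\quad(p=3,4,\dots).
\end{equation}
Any of the weights may vanish, so the topology is arbitrary. The ensemble is \emph{flat} if, in addition, $\sigma_{ij}^2\le1/N$ and $|M_{ij}|\le1/N$.

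For example, let $J_{ij}=T_{ij}W_{ij}$ with all variables independent, where $T_{ij}$ is Bernoulli with mean at most $d/N$. Suppose that $\E W_{ij}=O(1/d)$, and that $\sqrt d\,(W_{ij}-\E W_{ij})$ follows one of finitely many fixed nondegenerate laws with exponential tails. Then a constant multiple of $J$ is flat with $b=O(d^{-1/2})$, and this factor only rescales $\kappa_c$. The case $d=N$ includes the large multi-population networks of \cite{FP} with, for instance, Laplace or semicircle weights and population sizes proportional to $N$.

\medskip
\noindent\textbf{Ensemble B (reciprocal correlation $\eta\in[-1,1]$).} The matrix $J=X$ is centered Gaussian, with
\[
\E J_{ij}J_{kl}=(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N.
\]

\medskip
Below, $C$ denotes absolute constants, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. We use two standard inequalities \cite{BLM}. The first is Bernstein's: for $w,d\in[-1,1]^N$ and $\mathsf v\ge\mathrm{Var}(w^TXd)$,
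\begin{equation}\label{eq:bern}
\P\big(w^TXd>\sqrt{2\mathsf vs}+bs\big)\le e^{-s}.
\end{equation}
In ensemble B this holds with $b=0$ and $\mathsf v=2\|w\|^2\|d\|^2/N$. The second is Gaussian concentration: an $a$-Lipschitz function $f$ of independent standard normals satisfies $\E e^{t(f-\E f)}\le e^{a^2t^2/2}$ for all real $t$.

\subsection{Approximate Fixed Points of Discontinuous Maps}\label{sec:fixed}

We look for firing rates $m+z$, where $m$ solves a continuous mean-field equation and $z$ is a fluctuation. The center $m$ depends on $J$ in an uncontrolled way, so we must solve for $z$ for all centers at once. We do so in two steps. A second moment produces $K$ nearly orthogonal solutions with probability $e^{-O(N)}$. Their orthogonality then improves concentration enough for a union bound.

Throughout, $\eps\le\eps_0$ for a sufficiently small absolute constant $\eps_0$, and
\[
K=\lceil\eps^{-6}\rceil,\qquad\rho=\eps^{11},\qquad\G=\eps^{18}\mathbb Z\cap[-1,1].
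\]

\subsubsection{Existence of Nearly Orthogonal Solutions}

Let $G$ have independent entries $\mathcal N(0,\sigma_{ij}^2)$, with $\sum_j\sigma_{ij}^2\le1$ and $\sigma_{ij}\le\eps^{32}$. For an $N\times k$ matrix $Z$ with rows $Z_j$, the $i$th row of $GZ$ has covariance
\[
Q_i(Z)=\sum_j\sigma_{ij}^2Z_j^TZ_j.
\]
We denote by $g_\Sigma$ the density of $\mathcal N(0,\Sigma)$. For a number $\tau$, we denote by $g_\tau$ the density of a matrix with independent $\mathcal N(0,\tau)$ entries. The first lemma bounds the expected smoothed number of fixed points of any map.

\begin{lemma}\label{lem:trace}
For $k\le2K$, $\tau\ge\eps^2$ and every measurable $F:\R^{N\times k}\to\G^{N\times k}$,
\[
\E\int g_\tau\big(U-GF(U)\big)\,dU\le e^{C\eps N}.
\]
\end{lemma}

\begin{proof}
We first construct at most $e^{C\eps N}$ tuples of symmetric matrices $(\widehat Q_i)_{i\le N}$, such that every $Z\in\G^{N\times k}$ satisfies $\max_i\|Q_i(Z)-\widehat Q_i\|\le\rho$ for one of them.

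Given $Z$, put each index in a set $T$ independently with probability $p=\eps^{14}$, and let $\widehat Q_i=p^{-1}\sum_{j\in T}\sigma_{ij}^2Z_j^TZ_j$. This matrix has mean $Q_i(Z)$, and each entry has variance at most $\eps^{64}/p$. Hence
\[
\P\big(\|\widehat Q_i-Q_i(Z)\|>\rho\big)\le k^2\eps^{64}/(p\rho^2)\le p.
\]
By Markov's inequality, some $T$ has at most $3pN$ elements and fails for at most $3pN$ indices $i$. For these indices, redefine $\widehat Q_i$ by rounding the entries of $Q_i(Z)$ to multiples of $\rho/k$. The tuple is determined by the two index sets, the rows $Z_j$ with $j\in T$, and the rounded matrices. The logarithm of the number of possibilities is at most $CpNk^2\log(1/\eps)\le C\eps N$.

Now put $\Sigma_i=\tau\Id+Q_i(Z)$ and $\widehat\Sigma_i=(\tau+\rho)\Id+\widehat Q_i$. Then $\Sigma_i\preceq\widehat\Sigma_i\preceq(1+2\rho/\tau)\Sigma_i$, so that
\[
\E\,g_\tau(U-GZ)=\prod_ig_{\Sigma_i}(U_i)\le e^{Nk\rho/\tau}\prod_ig_{\widehat\Sigma_i}(U_i).
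\]
For $Z=F(U)$, bound the last product by its sum over all the tuples. Each term integrates to one, and $k\rho/\tau\le\eps$.
\end{proof}

\begin{lemma}\label{lem:plant}
Let $\eps^2\le s_i^2\le2$, and let $F:\R^{N\times K}\to\G^{N\times K}$ be measurable. Let $A\subset\R^{N\times K}$ have probability at least $1/2$ when the entries $U_{ia}$ are independent $\mathcal N(0,s_i^2)$. Suppose that
\begin{equation}\label{eq:orth}
\frac1N\sum_i\big\|Q_i(F(U))-(s_i^2-\eps^2)\Id\big\|^2\le\rho^2\qquad\text{for all }U\in A.
\end{equation}
Then, with probability at least $e^{-5N}$ over $G$, some $U\in A$ satisfies
\begin{equation}\label{eq:small}
\|U-GF(U)\|_F^2\le4\eps^2NK.
\end{equation}
\end{lemma}

\begin{proof}
Since $\E\|U_i\|^4\le12K^2$, the subset $A'$ of $A$ on which $\sum_i\|U_i\|^4\le48K^2N$ has probability at least $1/4$. Put $\Sigma_i=\eps^2\Id+Q_i(F(U))$ and $e_i=\|\Sigma_i-s_i^2\Id\|$. Both $\Sigma_i$ and $s_i^2\Id$ dominate $\eps^2\Id$. By Cauchy--Schwarz, on $A'$ we therefore have
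\[
\sum_i\big|\log g_{\Sigma_i}(U_i)-\log g_{s_i^2\Id}(U_i)\big|\le\frac12\sum_ie_i\Big(\frac K{\eps^2}+\frac{\|U_i\|^2}{\eps^4}\Big)\le C\frac{\rho K}{\eps^4}N\le C\eps N.
\]
Thus $\E\int_{A'}g_{\eps^2}(U-GF(U))\,dU\ge\frac14e^{-C\eps N}$.

Let $\Xi$ be the part of this random integral on which \eqref{eq:small} holds. Where \eqref{eq:small} fails, $g_{\eps^2}\le e^{-NK/2}g_{2\eps^2}$. By Lemma~\ref{lem:trace}, the discarded part has expectation at most $e^{-NK/2+C\eps N}$. So $\E\Xi\ge\frac18e^{-C\eps N}$.

Lemma~\ref{lem:trace}, applied to $(U,U')\mapsto(F(U),F(U'))$, gives $\E\Xi^2\le e^{C\eps N}$. Hence
\[
\P(\Xi>0)\ge(\E\Xi)^2/\E\Xi^2\ge e^{-C\eps N}/64\ge e^{-5N}.\qedhere
\]
\end{proof}

\subsubsection{Uniformity over Stimuli and Response Functions}

In this part, $J$ belongs to ensemble A with $b\le\eps^{32}$, or to ensemble B. Let $X^g$ be a centered Gaussian matrix with the covariance of $X$. Define
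\[
\mathcal Z=\Big\{Z\in\G^{N\times K}:\ \frac1N\sum_i\|Q_i(Z)\|\le2,\quad\|MZ\|_F^2\le\eps^2NK\Big\}
\]
in ensemble A, and $\mathcal Z=\{Z\in\G^{N\times K}:\|Z^TZ\|\le2N\}$ in ensemble B.

A \emph{loss} $\ell$ consists of $N$ functions $\ell_i:\R\times[-1,1]\to[0,1]$ that are $1$-Lipschitz in each variable and satisfy $\ell_i(u,z)=1$ for $|u|\ge2/\eps$. Set
\[
\bar\ell(U,Z)=\frac1{NK}\sum_{i,a}\ell_i(U_{ia},Z_{ia}),\qquad L_\ell(X)=\min_{Z\in\mathcal Z}\bar\ell(XZ,Z).
\]
We call $\ell$ \emph{feasible} if $\P(L_\ell(X^g)\le10\eps)\ge e^{-6N}$. This is a deterministic property of $\ell$.

\begin{lemma}\label{lem:unif}
With probability at least $1-e^{-N}$, every feasible loss satisfies $L_\ell(X)\le19\eps$.
\end{lemma}

\begin{proof}
The functions $\ell_i$ are bounded, Lipschitz and determined on a rectangle of area $8/\eps$. By the usual grid construction, they have an $\eps$-net of size $\exp(C\eps^{-3})$ in the supremum norm. The feasible losses therefore have a $2\eps$-net of at most $\exp(CN\eps^{-3})$ feasible elements.

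Convolve each element, in the variable $u$, with a smooth bump supported on $[-\eps,\eps]$. This changes it by at most $\eps$, keeps it $1$-Lipschitz, and gives $|\partial_u^p\ell_i|\le C\eps^{1-p}$ for $p=2,3$. It suffices to prove, for each smoothed element $\ell$, that
\begin{equation}\label{eq:tail}
\P\big(L_\ell(X)\ge16\eps\big)\le\exp(N-N\eps^{-4}).
\end{equation}

\emph{Gaussian weights.} In ensemble A write $X^g_{ij}=\sigma_{ij}\gamma_{ij}$ with standard normals $\gamma_{ij}$. If $\gamma$ changes by a matrix with rows $\Delta_i$, then for $Z\in\mathcal Z$ the value $\bar\ell(X^gZ,Z)$ changes by at most
\[
\frac1{N\sqrt K}\sum_i\|\Delta_i\|\,\|Q_i(Z)\|^{1/2}\le\frac{2\|\Delta\|_F}{\sqrt{NK}}.
\]
The same Lipschitz constant holds in ensemble B, because $\|Z\|^2\le2N$ and the covariance operator of $X$ has norm at most $2/N$.

We know that $\P(L_\ell(X^g)\le11\eps)\ge e^{-6N}$. Gaussian concentration then gives $\E L_\ell(X^g)\le11\eps+\sqrt{48/K}\le12\eps$. With $\mu=\eps NK$, it also gives
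\begin{equation}\label{eq:mgf}
\E\,e^{\mu L_\ell(X^g)}\le e^{14\eps\mu}.
\end{equation}
This proves \eqref{eq:tail} in ensemble B.

\emph{General weights.} Put $\Lambda=K\eps^{-2}$, $\lambda=N\Lambda$ and
\[
f(X)=\Big(\sum_{Z\in\mathcal Z}e^{-\lambda\bar\ell(XZ,Z)}\Big)^{-\mu/\lambda}.
\]
Since $\log|\mathcal Z|\le\eps\lambda$, we have $e^{\mu(L_\ell-\eps)}\le f\le e^{\mu L_\ell}$.

Let $\partial$ denote differentiation in one entry of $X$. The first derivative of $\lambda\bar\ell(XZ,Z)$ is bounded by $\Lambda$, and the $p$th by $C\Lambda^p$ for $p=2,3$. As $\mu\le\lambda$, it follows that $|\partial\log f|\le\Lambda$ and $|\partial^3f|\le C\Lambda^3f$.

Fix all entries except $t=X_{ij}$. The second-order Taylor expansion of $f$ at $t=0$ has remainder at most $C\Lambda^3|t|^3e^{\Lambda|t|}f(0)$. Both $X_{ij}$ and $X^g_{ij}$ satisfy \eqref{eq:moments}, and $\Lambda b\le1/2$. Summing the exponential series gives $\E|t|^3e^{\Lambda|t|}\le Cb\sigma_{ij}^2$ for both. Their first two moments agree, and $\E f(X^g_{ij})\ge e^{-\Lambda b}f(0)$ by Jensen's inequality. Therefore
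\[
\E f(X_{ij})\le(1+C\Lambda^3b\sigma_{ij}^2)\,\E f(X^g_{ij}).
\]
Replace the entries one at a time. Since $\sum_{ij}\sigma_{ij}^2\le N$ and $\Lambda^3b\le8\eps^8$, we obtain $\E f(X)\le e^N\E f(X^g)$. By \eqref{eq:mgf} and Markov's inequality, $\P(f(X)\ge e^{15\eps\mu})\le e^{N-\eps\mu}$, which implies \eqref{eq:tail}.
\end{proof}

\subsubsection{Removal of the Remaining Errors}

For a response family $\phi$, a center $m\in[0,1]^N$ and $h\in\R^N$, define the loss $\ell^{\phi,m,h}$ by
\[
D_i(u,z)=\inf_{y\in\R}\big(|h_i+u-y|+|m_i+z-\phi_i(y)|\big),\qquad
\ell_i(u,z)=\min\big\{1,\max\{D_i(u,z),|u|-1/\eps\}\big\}.
\]
Thus $D_i$ is the distance from $(h_i+u,m_i+z)$ to the graph of $\phi_i$. Note that
\begin{equation}\label{eq:lossbound}
\ell_i(u,z)\le D_i(u,z)+\eps u^2/4.
\end{equation}

\begin{lemma}\label{lem:average}
\emph{(i)} In either ensemble, fix $r\in(0,1]$. With probability at least $1-e^{-N}$, all $d\in[-1,1]^N$ with $\|d\|_1\le rN$ satisfy $\|Jd\|_1\le C(\sqrt r+b)N$.

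\emph{(ii)} In the setting of Lemma~\ref{lem:unif}, the following holds with probability at least $1-2e^{-N}$. For all $\phi$ and $m$ such that $\ell^{\phi,m,Jm}$ is feasible, some $y$ satisfies $\|y-J\phi(y)\|_1\le C\sqrt\eps\,N$.
\end{lemma}

\begin{proof}
(i) These vectors $d$ form a polytope with at most $5^N$ vertices, and $\|Md\|_1\le rN$. Apply \eqref{eq:bern}, with $\mathsf v=2rN$ and $s=4N$, to each vertex and each $w\in\{\pm1\}^N$.

(ii) Write $\ell=\ell^{\phi,m,Jm}$. By Lemma~\ref{lem:unif}, a matrix in $\mathcal Z$ has a column $z$ with
\[
\sum_i\ell_i((Xz)_i,z_i)+\|Mz\|_1\le20\eps N.
\]
Put $x=m+z$ and $\tilde y=Jm+Xz=Jx-Mz$. If the $i$th loss is less than $1$, choose $y_i$ to attain the infimum in $D_i((Xz)_i,z_i)$ within $\eps$. Otherwise put $y_i=\tilde y_i$.

Then $\|y-\tilde y\|_1\le C\eps N$, and $d=(x-\phi(y))/2$ lies in $[-1,1]^N$ with $\|d\|_1\le C\eps N$. Since $y-J\phi(y)=(y-\tilde y)-Mz+2Jd$, part (i) completes the proof.
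\end{proof}

\begin{lemma}\label{lem:repair}
Let $J$ belong to a flat ensemble A, or to ensemble B with $b=0$. Fix $r\in(0,1]$. With probability at least $1-1/N$, the following holds for every response family. If some $y$ has at most $rN$ residual coordinates exceeding $r$ in absolute value, then some $y'$ satisfies
\[
\|y'-J\phi(y')\|_\infty\le C\big(r^{1/3}+b\log^2N\big).
\]
\end{lemma}

\begin{proof}
Let $v$ range over those numbers $2^{-j}rN$, $j\ge0$, that are at least $1$. Put $l_v=\log(2eN/v)$ and $\tau_v=10\sqrt{vl_v/N}+8bl_v$.

At most $e^{vl_v}$ vectors in $\{0,\pm1\}^N$ have at most $v$ nonzero entries. Apply \eqref{eq:bern} to every pair $w,d$ of them, with $\mathsf v=2v^2/N$ and $s=4vl_v$. Also note that $|w^TMd|\le v^2/N$. Outside an event of probability $\sum_ve^{-2vl_v}\le1/N$, we get $w^TJd\le v\tau_v/2$ for all $v$ and all such pairs. By convexity this extends to $d\in[-1,1]^N$ with at most $v$ nonzero entries.

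For such a $d$, at most $v/2$ coordinates of $Jd$ exceed $\tau_v$ in absolute value. Otherwise the signs of $\lfloor v/2\rfloor+1\le v$ of them would give a vector $w$ violating the bound.

Now suppose that at most $v$ residual coordinates exceed a level $t$ in absolute value. For these coordinates simultaneously, reset $y_i$ to $(J\phi(y))_i$. This changes $\phi(y)$ by a vector $d$ as above. Afterwards, at most $v/2$ residual coordinates exceed $t+\tau_v$. Start from $v=rN$ and $t=r$, and repeat until $v<1$. The final level is $r+\sum_v\tau_v\le C(r^{1/3}+b\log^2N)$.
\end{proof}

\subsection{The Special Case of Reciprocally Correlated Weights}\label{sec:corr}

Let $\eta\in[0,1]$, $\alpha=\sqrt\eta$ and $\beta=\sqrt{1-\eta}$. Ensemble B is the law of $\alpha S+G$. Here $G$ has independent $\mathcal N(0,\beta^2/N)$ entries, and $S$ is an independent GOE matrix, namely a sample of ensemble B with $\eta=1$.

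Lemma~\ref{lem:plant} will deal with $G$. For $S$ we would like to maximize an energy, but the maximizer may jump when the center $m$ moves. We therefore maximize over a convex family of randomized rules, where near-maximizers can be chosen continuously.

\subsubsection{A Continuous Family of Nearly Optimal Rules}

Consider three independent objects: a sequence $\omega$ of independent uniform variables (the \emph{seed}), a standard normal $W_0$, and a Brownian motion $B$. Let $\mathcal F_t$ be generated by $\omega$, $W_0$ and $(B_s)_{s\le t}$. By enlarging the seed, we may always assume that it contains unused randomness.

For $N$-tuples of random variables put $\ip fg=N^{-1}\sum_i\E f_ig_i$, with norm $\|\cdot\|_*$. A single variable is identified with a constant tuple. A \emph{rule} with mean $m$ is a tuple $x$ of $\{0,1\}$-valued functions of $(\omega,W_0,B)$ with $\E x=m$. We write
\[
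z=x-m,\qquad V=\|z\|_*^2=\frac1N\sum_im_i(1-m_i),\qquad z_t=\E[z\mid\mathcal F_t],\qquad q(t)=\|z_t\|_*^2.
\]
The rule is \emph{$\delta$-admissible} if $q(t)\ge\min(t+\delta,V)$ for all $t\ge0$, and \emph{admissible} if this holds with $\delta=0$. Its \emph{energy} is
\[
\mathcal E(x)=\ip z{\alpha B_V+\beta\sqrt V\,W_0}.
\]
Let $\Psi(m)$ be the supremum of the energy over admissible rules with mean $m$. Rules depending only on the seed are admissible, so this set is nonempty. Fix $\delta\in(0,1/4]$.

\begin{lemma}\label{lem:select}
There is a $\|\cdot\|_*$-continuous map $m\mapsto x^m$ on $[0,1]^N$ such that $x^m$ is a $\delta$-admissible rule with mean $m$ and $\mathcal E(x^m)\ge\Psi(m)-C\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $x$ be admissible with mean $m^0$, and let $\|m-m^0\|_\infty\le\delta^2$. If $m_i>m_i^0$, use a fresh uniform variable to change $x_i=0$ to $1$ with probability $(m_i-m_i^0)/(1-m_i^0)$. Proceed symmetrically if $m_i<m_i^0$. The resulting rule $x'$ has mean $m$, depends continuously on $m$, and satisfies
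\[
\|z'-z\|_*\le\delta,\qquad|q'(t)-q(t)|\le\delta,\qquad|V'-V|\le\delta^2.
\]
Both rules are $\mathcal F_V$-measurable, because $q(V)=V$.

Next draw a Brownian motion $B^\circ$ from the seed, and evaluate $x'$ on $\widetilde B_t=B^\circ_{\min(t,2\delta)}+B_{(t-2\delta)_+}$ in place of $B$. The new rule $x''$ has
\[
q''(t)=q'(t+2\delta)\ge\min(t+\delta,V'),
\]
so it is $\delta$-admissible. Since $\|\widetilde B_t-B_t\|_*\le2\sqrt\delta$, we have $\mathcal E(x'')\ge\mathcal E(x)-C\sqrt\delta$. Taking suprema and exchanging $m$ with $m^0$ gives $|\Psi(m)-\Psi(m^0)|\le C\sqrt\delta$.

Starting from a nearly optimal $x$, we thus obtain the required map near each $m^0$. Cover the cube by finitely many such neighborhoods. Choose among their rules with a fresh uniform variable, according to a continuous partition of unity. For a fixed mean, both $q$ and $\mathcal E$ are affine under this mixing, so the required properties are preserved.
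\end{proof}

For the rule $x=x^m$, set $t_0=0$ and $t_k=q(t_{k-1})$. By $\delta$-admissibility, there is an $n\le1/\delta$ such that $t_k-t_{k-1}\ge\delta$ for $1\le k\le n$, while $t_{n+1}=V<t_n+\delta$. In particular, $z$ is $\mathcal F_{t_n}$-measurable.

The martingale differences $\xi_1=z_0$ and $\xi_k=z_{t_{k-1}}-z_{t_{k-2}}$, $k\ge2$, are orthogonal. Their squared norms are $c_k^2=t_k-t_{k-1}$. For $1\le k\le n$ define the two orthonormal systems
\[
\zeta_k=\xi_k/c_k,\qquad W_k=(B_{t_k}-B_{t_{k-1}})/c_k.
\]
The symmetric operator
\[
\mathsf Sf=\sum_{k=1}^n\big(\ip f{\zeta_k}W_k+\ip f{W_k}\zeta_k\big)
\]
has norm at most $2$. It will describe the action of $S$. We define the \emph{field} of the rule by
\begin{align}
Y^m&=\beta\sqrt V\,W_0+\alpha\mathsf Sz+\alpha(B_V-B_{t_n})\label{eq:field}\\
&=\beta\sqrt V\,W_0+\alpha B_V+\alpha\sum_{1\le k\le1/\delta}\frac{\ip z{B_{t_k}-B_{t_{k-1}}}}{\max(c_k^2,\delta)}\,\xi_k.\nonumber
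\end{align}
The two expressions agree because $\ip z{\zeta_k}=c_k$ and the terms with $k>n$ vanish. The first shows that $\|Y^m\|_*\le2$. The second shows that $Y^m$ is $\|\cdot\|_*$-continuous in $m$, since conditional expectations in this Brownian filtration are $L^2$-continuous in time.

\begin{lemma}\label{lem:stationary}
Every rule $x^*$ with mean $m$ satisfies $\ip{x^*-x^m}{Y^m}\le C\delta^{1/4}$.
\end{lemma}

\begin{proof}
Put $H(f)=\frac\alpha2\ip f{\mathsf Sf}+\beta\sqrt V\ip f{W_0}$. Then $H(z)=\mathcal E(x^m)$. We claim that $H(z')\le\Psi(m)$ for every rule $x'$ with mean $m$, admissible or not.

Let $a_k=\ip{z'}{\zeta_k}$ and $r_k=\sum_{j\le k}a_j^2$, so that $r_n\le V$. We rebuild all the variables from $W_0$, a new seed and a new Brownian motion $B'$. Whenever $a_k\ne0$, set $W_k=(B'_{r_k}-B'_{r_{k-1}})/a_k$. Draw everything else from the new seed: the old seed, the other $W_k$, the Brownian bridges of $B$ between the times $t_k$, and the increments of $B$ after $t_n$. The joint law of the old variables is unchanged.

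In the new filtration, $\zeta_1,\dots,\zeta_k$ are measurable at time $r_{k-1}$. Bessel's inequality gives $q'(t)\ge r_k>t$ for $r_{k-1}\le t<r_k$, and $q'(t)=V$ for $t\ge r_n$. So the rebuilt rule is admissible. Moreover,
\[
\ip{z'}{B'_V}=\sum_ka_k\ip{z'}{W_k}=\tfrac12\ip{z'}{\mathsf Sz'}.
\]
Its energy is therefore $H(z')$, which proves the claim.

Now use a fresh uniform variable to let $x'$ equal $x^*$ with probability $\gamma$, and $x^m$ otherwise. Put $d=x^*-x^m$. The inner products of $z'$ with every $\zeta_k$ and $W_k$ equal those of $z+\gamma d$. Hence
\[
\Psi(m)\ge H(z+\gamma d)\ge\mathcal E(x^m)+\gamma\big(\ip d{Y^m}-\sqrt\delta\big)-\gamma^2.
\]
Take $\gamma=\delta^{1/4}$ and use Lemma~\ref{lem:select}.
\end{proof}

\subsubsection{Realization of a Rule by the Symmetric Weights}

Take an independent copy of $(\omega,W_0,B)$ for each $i\le N$ and $a\le K$. For a tuple $f$, let $f^a\in\R^N$ be the vector whose $i$th entry is $f_i$ evaluated on copy $(i,a)$.

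\begin{lemma}\label{lem:goe}
For the rule $x^m$, one can construct a GOE matrix $S$, independent of $(W_0^a)_{a\le K}$, such that with probability $1-o(1)$
\[
\|Sz^a-(\mathsf Sz)^a\|\le4\sqrt{\delta N}\qquad\text{for all }a\le K.
\]
Here $N\to\infty$ with $\delta$ and $K$ fixed, and the bound is uniform in $m$.
\end{lemma}

\begin{proof}
List the pairs $(a,k)$, with $1\le k\le n$, in lexicographic order as $j=1,\dots,Kn$. Put $w_j=W_k^a$, and let $v_j$ be the Gram--Schmidt orthonormalization of the vectors $\zeta_k^a$. In degenerate cases, choose $v_j$ as a function of its predecessors. Then $w_j$ is a standard Gaussian vector independent of
\[
\mathcal A_j=\sigma\big((W_0^a)_{a\le K},\,v_1,\dots,v_j,\,w_1,\dots,w_{j-1}\big).
\]
Let $P_j=\Id-\sum_{l\le j}v_lv_l^T$ and $\tilde w_j=P_jw_j+2^{-1/2}(v_j\cdot w_j)v_j$. With an independent GOE matrix $S'$, define
\[
S_j=N^{-1/2}\sum_{l\ge j}\big(\tilde w_lv_l^T+v_l\tilde w_l^T\big)+P_{Kn}S'P_{Kn},\qquad S=S_1.
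\]
Conditionally on $\mathcal A_j$, the matrix $S_j$ is distributed as a GOE matrix compressed to the range of $P_{j-1}$. This follows by downward induction, since the term $l=j$ adds one independent row and column with the GOE variances. So $S$ is a GOE matrix independent of $(W_0^a)_a$.

The tuples $z$, $\zeta_k$ and $W_k$ have centered coordinates, with fourth moments bounded in terms of $\delta$. For any two of them, Chebyshev's inequality gives, in probability and uniformly in $m$,
\begin{equation}\label{eq:lln}
N^{-1}f^a\cdot g^{a'}=\mathbf 1_{\{a=a'\}}\ip fg+o(1).
\end{equation}
Consequently $\|v_j-N^{-1/2}\zeta_k^a\|=o(1)$. Also $\|\tilde w_j-W_k^a\|=o(\sqrt N)$, because $v_l\cdot w_j$ is standard normal for $l\le j$. The first term of $S$ therefore maps $z^a$ to $(\mathsf Sz)^a$, up to an error of norm $o(\sqrt N)$.

For the second term, $\|P_{Kn}z^a\|^2=N(V-t_n+o(1))\le N(\delta+o(1))$, and $\|S'\|\le3$ with probability $1-o(1)$.
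\end{proof}

\section{Results}\label{sec:results}

The first result is the fixed-point theorem for independent weights. In both parts, the response family may be chosen after seeing $J$.

\begin{theorem}\label{thm:A}
There are absolute constants $c,C>0$ such that the following holds in ensemble A, for every $N\ge2$.

\emph{(a)} With probability at least $1-2e^{-N}$, for all functions $\phi_1,\dots,\phi_N:\R\to[0,1]$ there is a $y\in\R^N$ with
\[
N^{-1}\|y-J\phi(y)\|_1\le Cb^c.
\]

\emph{(b)} Suppose that the ensemble is flat. With probability at least $1-2e^{-N}-1/N$, for all such functions there is a $y\in\R^N$ with
\[
\|y-J\phi(y)\|_\infty\le C\big(b^c+b\log^2N\big).
\]
On the same event, $\kappa_c(J)\le2C(b^c+b\log^2N)$.
\end{theorem}

For the diluted networks of SubSec.~(\ref{sec:model}), it follows that $\kappa_c(J)\to0$ in probability whenever $d/\log^4N\to\infty$. In the dense case $d=N$, it is bounded by a negative power of $N$ with high probability.

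\begin{proof}
Put $\eps=b^{1/32}$. If $\eps>\eps_0$, part (a) follows from Lemma~\ref{lem:average}(i) with $r=1$ and $y=0$. So assume $\eps\le\eps_0$. By Lemma~\ref{lem:average}(ii), it suffices to prove a deterministic statement: for every matrix $J$ and every response family $\phi$, some $m$ makes $\ell^{\phi,m,Jm}$ feasible.

Let $\psi_i(u)=\phi_i(\eps\lfloor u/\eps\rfloor)$, which is measurable, and let $\gamma$ be standard normal. Consider the following equations for $(m,v)\in[0,1]^{2N}$:
\[
m_i=\E\,\psi_i\big((Jm)_i+s_i\gamma\big),\qquad v_i=\mathrm{Var}\,\psi_i\big((Jm)_i+s_i\gamma\big),\qquad\text{where }s_i^2=\eps^2+\sum_j\sigma_{ij}^2v_j.
\]
The right-hand sides are continuous because $s_i\ge\eps$, so Brouwer's theorem gives a solution. Fix it, and put $h=Jm$ and $\ell=\ell^{\phi,m,h}$.

Let the $U_{ia}$ be independent $\mathcal N(0,s_i^2)$. Put $Z^0_{ia}=\psi_i(h_i+U_{ia})-m_i$, and let $F(U)$ be $Z^0$ rounded to $\G$. The entries of $Z^0$ are independent, centered and bounded by $1$, with variances $v_i$. Therefore
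\[
\E\big\|Q_i(Z^0)-(s_i^2-\eps^2)\Id\big\|^2\le K^2b^2,\qquad\E\|MZ^0\|_F^2\le NKb.
\]
Rounding changes $Q_i$ by at most $2K\eps^{18}$ in norm, and each entry of $MZ^0$ by at most $\eps^{18}$. Moreover $D_i(U_{ia},F(U)_{ia})\le2\eps$.

By Markov's inequality and \eqref{eq:lossbound}, there is a set $A$ of probability at least $1/2$ on which \eqref{eq:orth} holds, $F(U)\in\mathcal Z$, and $\bar\ell(U,F(U))\le8\eps$. Apply Lemma~\ref{lem:plant} with $G=X^g$. When \eqref{eq:small} holds, replacing $U$ by $GF(U)$ changes $\bar\ell$ by at most $2\eps$. So $L_\ell(X^g)\le10\eps$ with probability at least $e^{-5N}$, and $\ell$ is feasible. This proves (a), with the bound $C_1b^{1/64}$ for an absolute constant $C_1$.

For (b), put $r=\min\{1,(C_1b^{1/64})^{1/2}\}$. The vector found in (a) has at most $rN$ residual coordinates exceeding $r$ in absolute value. Lemma~\ref{lem:repair} and \eqref{eq:link} complete the proof.
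\end{proof}

The second result locates the transition in the reciprocal correlation.

\begin{theorem}\label{thm:B}
In ensemble B, fix $\eta\in[-1,1]$ and let $N\to\infty$.

\emph{(a)} If $\eta\ge0$, then $\kappa_c(J)\to0$ in probability. That is, for each $\kappa>0$, with probability tending to one, the network \eqref{eq:net} has a stationary state for every $\mathfrak I\in\R^N$.

\emph{(b)} If $\eta<0$ and $0\le\kappa<|\eta|/\sqrt{2\pi}$, then with probability tending to one there is a stimulus, depending on $J$, with no stationary state.
\end{theorem}

\begin{proof}
(a) Fix $\eps\le\eps_0$. Choose $\delta\le\eps^4$ so small that the bound of Lemma~\ref{lem:stationary} is at most $\eps$. We claim that, for $N\ge N_0(\eps)$, every matrix $J$ and every threshold family $\phi_i(u)=\mathscr H(u+\mathfrak I_i)$ admit an $m$ for which $\ell^{\phi,m,Jm}$ is feasible.

\emph{Choice of the center.} Put $R_i^m=Y_i^m+(Jm)_i+\mathfrak I_i$, and consider the set-valued map
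\[
m\longmapsto\prod_i\big[\P(R_i^m>0),\ \P(R_i^m\ge0)\big]
\]
on $[0,1]^N$. Its values are nonempty and convex. Its graph is closed, by the continuity of $Y^m$ and the portmanteau theorem. By Kakutani's theorem it has a fixed point $m$. Write $x$, $Y$ and $R$ for the corresponding objects, and put $\ell=\ell^{\phi,m,Jm}$.

Let $x_i^*=1$ if $R_i>0$ and $x_i^*=0$ if $R_i<0$. The fixed-point property allows us to break ties at random so that $x^*$ has mean $m$. Then
\[
D_i(Y_i,z_i)\le\big((1-2x_i)R_i\big)_+=(x_i^*-x_i)R_i.
\]
Since $x^*$ and $x$ have the same mean, $\ip{x^*-x}R=\ip{x^*-x}Y\le\eps$. Together with \eqref{eq:lossbound} and $\|Y\|_*\le2$, this gives
\begin{equation}\label{eq:ideal}
\frac1N\sum_i\E\,\ell_i(Y_i,z_i)\le2\eps.
\end{equation}

\emph{Feasibility.} Take the copies and the matrix $S$ of Lemma~\ref{lem:goe}. Put $s^2=\beta^2V+\eps^2$. Let $U$ have columns $sW_0^a$, and let $Z$ have the columns $z^a$ rounded to $\G$. We use \eqref{eq:field}, Lemma~\ref{lem:goe} and $|s-\beta\sqrt V|\le\eps$. With probability $1-o(1)$, they show that each column of $U+\alpha SZ$ is within distance
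\[
\big(2\eps+6\sqrt\delta+3\eps^{18}\big)\sqrt N
\]
of the corresponding $Y^a$. By \eqref{eq:lln}, \eqref{eq:ideal} and Chebyshev's inequality, we therefore have
\begin{equation}\label{eq:good}
\|Z^TZ/N-V\Id\|\le\rho,\qquad\bar\ell(U+\alpha SZ,Z)\le8\eps
\end{equation}
with probability $1-o(1)$, uniformly in $J$ and $\mathfrak I$.

Represent the conditional law of $Z$ given $(U,S)$ as $Z=F_{S,\upsilon}(U)$, where $\upsilon$ is an independent uniform variable. Recall that $U$ is independent of $S$. For large $N$, with probability at least $1/2$ over $(S,\upsilon)$, the set $A$ of all $U$ satisfying \eqref{eq:good} has probability at least $1/2$.

For the matrix $G$ we have $Q_i(Z)=\beta^2Z^TZ/N$. So on $A$, condition \eqref{eq:orth} holds and $Z\in\mathcal Z$. Lemma~\ref{lem:plant}, applied conditionally on $(S,\upsilon)$, gives
\[
\P\big(L_\ell(\alpha S+G)\le10\eps\big)\ge e^{-5N}/2\ge e^{-6N}.
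\]
This proves the claim.

Now apply Lemma~\ref{lem:average}(ii), Lemma~\ref{lem:repair} with $r=C\eps^{1/4}$, and \eqref{eq:link}. They give $\kappa_c(J)\le C\eps^{1/12}$ with probability tending to one. Since $\eps$ is arbitrary, (a) follows.

\medskip
(b) Take $\mathfrak I=-\frac12(J+\kappa\Id)\mathbf 1$, where $\mathbf 1$ is the all-ones vector. If $\nu$ is stationary and $\chi=2\nu-\mathbf 1$, then $u_i=\chi_i(J\chi)_i\ge-\kappa$ for all $i$.

For fixed $\chi\in\{\pm1\}^N$, the vector $u$ is centered Gaussian with $\E u_iu_k=\delta_{ik}+\eta/N$. Let $\vartheta\sim\mathcal N(0,|\eta|/N)$ be independent of $J$. Then the $u_i+\vartheta$ are independent standard normals. Put $t=|\eta|\sqrt{2/\pi}>\kappa$, and let $\bar\Phi$ be the standard normal tail. We get
\[
\P(u_i\ge-\kappa\ \text{for all }i)\;\P(\vartheta\ge t)\le\bar\Phi(t-\kappa)^N.
\]
By log-concavity, $2\bar\Phi(a)\le e^{-a\sqrt{2/\pi}}$. Also $\P(\vartheta\ge t)=e^{-N|\eta|/\pi+o(N)}$. Summing over the $2^N$ vectors $\chi$, the expected number of stationary states is at most
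\[
\exp\Big(N\big[\kappa\sqrt{2/\pi}-|\eta|/\pi+o(1)\big]\Big),
\]
which tends to zero.
\end{proof}

\section{Discussion}\label{sec:disc}

Continuous responses and symmetric weights are two classical reasons for a network to have a stationary state at every stimulus. In the ensembles studied here, disorder is a third reason, at the price of vanishing autapses. Theorem~\ref{thm:A} needs no regularity or monotonicity of the responses. It therefore also covers multi-level neurons and neurons that switch off under strong input, with the small residual playing the role of the autapse.

\subsection{Progress with Respect to Previous Work}

The closest uniform result we know comes from game theory. Azrieli and Shmaya \cite{AS} round a mixed equilibrium at random to obtain an approximate pure one. For weights bounded by $O(N^{-1/2})$, this gives $\kappa_c=O(\sqrt{\log N})$. Rounding with Spencer's theorem \cite{Spencer} removes the logarithm. Such arguments use only the sizes of the weights, so they cannot distinguish $\eta\ge0$ from $\eta<0$, where $\kappa_c$ stays away from zero.

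The calculations of \cite{GRY,Hwang} give mean numbers of stationary states at zero stimulus, and Theorem~\ref{thm:B}(b) is a first-moment estimate of that type. Self-coupling was studied by mean-field methods for graded neurons in \cite{Stern}. For binary neurons, a replica calculation in \cite{Steering} finds exponentially many stationary states at positive self-coupling. These works do not address existence for all stimuli in one realization, which is the content of Theorems~\ref{thm:A} and~\ref{thm:B}(a).

Several of our tools have known origins. Boosting a weak second-moment bound by concentration goes back to Frieze \cite{Frieze}. The use of many orthogonal replicas, to obtain concentration uniformly over centers, is due to Subag \cite{Subag}; see also \cite{CPS}. Lemma~\ref{lem:trace} uses Maurey's sampling method \cite{Pisier}, and Lemma~\ref{lem:unif} uses Lindeberg's replacement method \cite{Chatterjee}. The rules of SubSec.~(\ref{sec:corr}) are modeled on the stochastic control description of message passing \cite{Montanari,AMS}, and Lemma~\ref{lem:goe} is a form of Bolthausen's conditioning \cite{Bolthausen}. Our additions are the moment bound for arbitrary discontinuous maps, the continuous choice of nearly optimal rules, and their combination with a topological choice of the center.

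\subsection{Limitations of Our Approach}

The rates are far from sharp. The proof of Theorem~\ref{thm:A}(b) gives $c=1/384$, and Theorem~\ref{thm:B}(a) gives no rate. The results are therefore not informative for small circuits.

The theorems concern existence only. They do not show that the dynamics reaches a stationary state, or that one can be found efficiently.

The bound on $\kappa_c$ in Theorem~\ref{thm:A} needs a flat ensemble. For general topologies we control only the average residual. The assumption on the means excludes strongly coupled balanced networks, whose mean weights are of order $N^{-1/2}$. Theorem~\ref{thm:B} is restricted to Gaussian weights and threshold neurons.

\subsection{Future Directions}

Some self-excitation is necessary. Suppose that $J_{ii}=J_{jj}=0$ and $\kappa<\min(J_{ij},-J_{ji})$. Silence all other neurons with negative stimuli, and set $\mathfrak I_i=-J_{ij}$ and $\mathfrak I_j=0$. Neuron $i$ then copies neuron $j$, while $j$ negates $i$, so no state is stationary. For independent $\mathcal N(0,1/N)$ weights off the diagonal, this gives a lower bound on $\kappa_c$ of order $\sqrt{(\log N)/N}$. We conjecture that this is the true order.

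It would also be interesting to replace the GOE matrix in Theorem~\ref{thm:B}(a) by a general symmetric matrix with zero diagonal and bounded norm, such as a Hebbian one. This would require a substitute for the continuous choice made in Lemma~\ref{lem:select}.

\end{document}
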